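# ON THE ESCAPE OF THE SYMMETRIC FIXED POINT ICA ALGORITHM FROM NOISE-INDUCED LOCAL MAXIMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the fixed point Independent Component Analysis (ICA) algorithm with symmetric orthogonalization can converge globally when its contrast has false local maxima. We treat the kurtosis contrast with exact statistics, positive source kurtoses and additive Gaussian noise. Let $\rho$ be the ratio of the largest kurtosis to the smallest, and suppose that noise makes up at most a fraction $1/(25\sqrt\rho)$ of the whitened power in every direction. We prove that, for almost every mixing matrix and almost every initial point, the algorithm converges to a global maximum. This noise tolerance does not depend on the number $p$ of sources. The contrast itself is much more fragile. For equal kurtoses, a noise fraction of $24/p$ can create a false attractor for gradient ascent. For equal kurtoses and tall Gaussian channels with fixed small white noise, false local maxima exist with probability tending to one as $p$ grows.

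**Index Terms**— Independent Component Analysis, Symmetric Orthogonalization, Fixed Point Algorithms, Gaussian Noise, Global Convergence

## 1. INTRODUCTION

The fixed point (FastICA) algorithm [1] with symmetric orthogonalization is a standard way of extracting all sources of a mixture at once. Erdogan [2] proved that it increases convex contrasts monotonically. He also found that its stationary points are more restricted than those of gradient ascent: the Lagrange multiplier must be positive definite as well as symmetric. Example 3 of [2] is a $7\times7$ reflection that is stationary for gradient ascent, although the fixed point algorithm leaves it in one step. Critical points of this Householder type are studied further in [3].

For noiseless mixtures, local cubic convergence is established in [4, 5]. Recently, Boumal [6] and Jin [7] proved the conjecture of [5] that, for equal kurtoses, the noiseless contrast has no false (that is, non-global) local maxima. In that setting the points excluded by positivity already have ascent directions, so the extra condition in [2] appears to be of little use. Guarantees under Gaussian noise have been obtained by changing the preprocessing and the algorithm, as in [8].

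In this article, we ask whether the positivity condition ever removes a local maximum, and how much noise the unmodified algorithm can tolerate as a result. For positive kurtoses, we show that it removes *all* false local maxima up to a noise level independent of the dimension (Theorem 1). For equal kurtoses, we show that such maxima are typical in large dimensions (Theorem 2). We then prove convergence to a global maximum for almost every mixing matrix and initial point (Theorem 3). These results cannot come from perturbing the conclusion of [6, 7], which already fails at noise level $24/p$ (Example 1). We use exact statistics throughout and have not optimized the constants.

## 2. NOISY ICA SETUP

The $p\ge2$ independent sources have zero mean, unit variance and kurtoses $\kappa_j>0$. We put $K=\mathrm{diag}(\kappa_j)$ and $\rho=\kappa_{max}/\kappa_{min}$. The mixtures are $\mathbf y=H\mathbf s+\mathbf n$, where $\mathbf n$ is Gaussian and independent of $\mathbf s$. After prewhitening,

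$$\mathbf x=W_{pre}\mathbf y=C\mathbf s+W_{pre}\mathbf n,\qquad C\in\Re^{p\times p}.\tag{1}$$

The noise in $\mathbf x$ has covariance $I-CC^T$. We assume throughout that

$$(1-\epsilon)I\preceq C^TC\preceq I,\qquad \epsilon\le\frac1{25\sqrt\rho}.\tag{2}$$

For equal kurtoses, a signal-to-noise ratio of 14 dB in every direction is enough.

For an orthogonal separator $\Theta$, let $G=\Theta C$. Gaussian noise has no fourth cumulant, so the sum of the output kurtoses is

$$\mathcal J(G)=\sum_{i,j}\kappa_jG_{ij}^4,\qquad G^TG=C^TC.\tag{3}$$

Its gradient with respect to $\Theta$ is $4S\Theta$, where $S=G^{\odot3}KG^T$ and $\odot$ denotes Hadamard products and powers. Let $\mathcal M$ be symmetric orthogonalization, which maps a matrix with singular value decomposition $U\Sigma V^T$ to $UV^T$. Both algorithms of [2] have the form

$$G'=\mathcal M(\beta I+S)\,G,\tag{4}$$

where

- $\beta=1/(4\mu)$ gives *gradient ascent* with step size $\mu$;
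- $\beta=0$ gives the *fixed point algorithm*, which is symmetric FastICA with the cubic nonlinearity.

As in [2], $G$ is critical if and only if $S$ is symmetric. When $\beta I+S$ is nonsingular, $G$ is stationary for (4) if and only if $\beta I+S$ is symmetric and positive definite. Convexity gives, for every orthogonal $Q$,

$$\mathcal J(QG)\ge\mathcal J(G)+4\,\mathrm{Tr}\big(S(Q-I)^T\big).\tag{5}$$

For skew-symmetric $A,A'$, define

$$\mathcal B_{G,G'}(A,A')=\sum_{k,l}\kappa_lG_{kl}^2(AG)_{kl}(A'G')_{kl},\qquad \mathcal H(A)=3\mathcal B_{G,G}(A,A)-\mathrm{Tr}(SAA^T).\tag{6}$$

At a critical point, the second derivative of $\mathcal J(e^{tA}G)$ at $t=0$ is $4\mathcal H(A)$.

The matrix $\beta\Theta\Theta'^T+G^{\odot3}KG'^T$ is symmetric after each update. Differentiating this relation at a stationary point with $\beta I+S\succ0$ shows that the derivative $AG\mapsto A'G$ of (4) satisfies

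$$\mathrm{Tr}\big((\beta I+S)A'A''^T\big)=\beta\,\mathrm{Tr}(AA''^T)+3\mathcal B_{G,G}(A,A'')\tag{7}$$

for all skew-symmetric $A''$. The derivative is therefore self-adjoint for the inner product on the left, with nonnegative eigenvalues. They are all below one if $\mathcal H$ is negative definite, and at least one exceeds one if $\mathcal H$ takes a positive value.

We write $\|\cdot\|$ for the Euclidean and spectral norms.

## 3. CONVERGENCE PROPERTIES IN THE PRESENCE OF NOISE

We first determine the points at which the fixed point algorithm can be stable. We then exhibit false local maxima, and finally prove global convergence.

### 3.1. Stable Points of the Fixed Point Algorithm

Call a critical point *admissible* if $S\succeq0$ and $\mathcal H\le0$. Put $\delta=4\epsilon^2$, so that $\rho\delta\le0.0064$. Call an entry of $G$ *locked* if its square is at least $0.95$ and the other entries of its row, and those of its column, each have sum of squares at most $\delta$.

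**Theorem 1.** *Under (2), a critical point is admissible if and only if it is a global maximum. The global maximum is unique up to the order and signs of its rows. Each of its rows contains a locked entry, and its multiplier satisfies $S\succeq0.9\kappa_{min}I$. In particular, $S$ has a negative eigenvalue at every false local maximum, and a fixed point update from there strictly increases $\mathcal J$.*

*Proof:* A global maximum has $\mathcal H\le0$. It also has $S\succeq0$, by (5) with $Q=I-2xx^T$.

Now let $G$ be any admissible point. For a row index $i$ and a vector $y$, put

$$w=G^{-T}y,\qquad a=w_i,\qquad u=w-ae_i.$$

Then $Sw=G^{\odot3}Ky$. The inequality $\mathcal H(e_iu^T-ue_i^T)\le0$ reads

$$3\sum_l\kappa_lG_{il}^2(y_l-aG_{il})^2+3\sum_{k,l}\kappa_lu_k^2G_{kl}^2G_{il}^2\le S_{ii}\|u\|^2+u^TSu.\tag{8}$$

For $\epsilon=0$ and $y=e_j$, this is the direction used in [7], from which we also take the idea of testing at a largest entry. By (2),

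$$\|G^{-T}-G\|\le\eta:=1.021\epsilon\le0.041,\qquad\|G^{-1}\|^2\le1/0.96.$$

When testing at an entry $(i,j)$, we scale $K$ so that $\kappa_j=1$ and choose the sign of row $i$ so that $g=G_{ij}>0$. We put $r=\sum_{l\ne j}\kappa_lG_{il}^4$, so that $S_{ii}=g^4+r$.

*Step 1: every entry with $g^2\ge2/5$ is locked.* Take $y=e_j$. Let $h$ be column $j$ with its $i$th entry set to zero, and put

$$d=\|h\|,\qquad m=u^Th=1-ag,\qquad\chi=\|u\odot h\|.$$

We have $|a-g|\le\eta$ and $\|u-h\|\le\eta$. With $q=u^TSu$, inequality (8) gives

$$3g^2m^2+(3a^2-\|u\|^2)r+3g^2\chi^2\le g^4\|u\|^2+q.$$

Moreover,

$$q=u^TSw-a(Sw)_i+a^2S_{ii}=\sum_ku_kh_k^3-ag^3m+a^2r.$$

Let $1\le\lambda\le3-\|u\|^2/a^2$. Since $q\ge0$ and $\sum_ku_kh_k^3\le\chi d^2$,

$$(3a^2-\|u\|^2)r\ge\lambda a^2r\ge q+\lambda ag^3m-\lambda\chi d^2.$$

Substituting and minimizing over $\chi$, we obtain

$$3g^2m^2+\lambda ag^3m\le g^4\|u\|^2+\frac{\lambda^2d^4}{12g^2}.\tag{9}$$

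The choice $\lambda=1$ is allowed, because $a\ge0.591$ and so $3a^2>1.042\ge\|w\|^2$. Also,

$$g^4\|u\|^2-ag^3m=g^4(\|w\|^2-1)+g^3(g-a)\le0.083g^2.$$

Hence (9) gives $3m^2\le0.083+0.521d^4$. If $d\ge1/2$, then $m\ge d^2-\eta d\ge0.918d^2$, and so $2d^4\le0.083$, which is impossible.

Thus $d<1/2$. It follows that $g^2\ge0.71$, $a\ge0.8$ and $\|u\|\le0.541$, so the choice $\lambda=2g/a\in[1,2.11]$ is allowed. Using $\|u\|^2\le2m-d^2+\eta^2$ in (9), we get

$$d^2\le\eta^2+\frac{d^4}{3a^2g^4}\le\eta^2+0.26d^2.$$

Therefore $d\le1.2\epsilon$ and $g^2\ge1-\epsilon-d^2\ge0.95$.

By (2), the vector $G^TGe_j=gG^Te_i+G^Th$ has norm at most $\epsilon/2$ outside position $j$. The rest of row $i$ consequently has norm at most $1.7\epsilon/g\le2\epsilon$. The entry is locked.

*Step 2: every row has a locked entry.* After a signed permutation of the rows, the locked entries are $G_{ll}>0$ for $l\in L$. Suppose that the complement $U$ of $L$ is nonempty. Choose $(i,j)$ maximizing $\kappa_jG_{ij}^2$ over $i\in U$ and all $j$. Put $b=g^2$ and $t=1-b$. Then $b<2/5$ by Step 1, $\rho^{-1}\le\kappa_l\le\rho$, and

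$$\kappa_lG_{kl}^2\le b\quad(k\in U,\text{ all }l),\qquad r\le bt.$$

We claim that $j\in U$. Otherwise row $j$ is locked, and

$$S_{ji}\ge g\big(G_{jj}^3-\sqrt\rho\,\delta^{3/2}\big)\ge0.92g,\qquad S_{ij}\le b\sum_l|G_{il}G_{jl}|\le b<0.64g,$$

contrary to the symmetry of $S$.

We now choose $y$ so that $Sw$ vanishes on the locked rows. The matrix $G^{\odot3}_{LL}$ has diagonal entries at least $0.925$, and its off-diagonal absolute row and column sums are at most $\delta^{3/2}$. Its inverse thus has norm at most $1/0.92$ on both $\ell_1$ and $\ell_2$. Let $z$, supported on $L$, solve

$$G^{\odot3}_{LL}z=-G^{\odot3}_{Lj}$$

(with $z=0$ if $L$ is empty), and take $y=e_j+K^{-1}z$. Since $|G_{lj}|\le\sqrt\delta$ for $l\in L$,

$$\|z\|_1\le\sqrt\delta/0.92,\qquad\|K^{-1}z\|\le\rho\delta/0.92\le0.007.$$

Consequently $\|w-Ge_j\|\le0.05$ and $\|w\|^2\le1.042$.

The vector $Sw$ is zero on $L$ and equals $G^{\odot3}_{Uj}+f$ on $U$, where $f=G^{\odot3}_{UL}z$ is extended by zero to $L$. Every column of $G^{\odot3}_{UL}$ has norm at most $b\rho\sqrt\delta$, so $\|f\|\le0.007b$.

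The left side of (8) is at least $3b(1-ag)^2+3a^2r-6af_i$. Its right side equals

$$(b^2+r)\|w\|^2+u^TSw-a(g^3+f_i),$$

and $u^TSw\le b\|u\|\sqrt t+u^Tf$. Dividing by $b$, we find

$$3(1-ag)^2+ag+(3a^2-\|w\|^2)\frac rb\le b\|w\|^2+\|u\|\sqrt t+0.007\|u+5ae_i\|.\tag{10}$$

We have $|a-g|\le0.05$, $g\le0.633$ and $gt\le0.385$. The three terms on the left of (10) are therefore at least

$$3t^2-0.116,\qquad b-0.032,\qquad t\min(0,3b-1)-0.116-0.042t.$$

The three terms on the right are at most $b+0.042b$, $t+0.05$ and $0.036$. Collecting terms gives

$$t\min(1,2-3b)\le0.392.$$

But the left side is at least $0.48$ for $b\le2/5$. Hence $U$ is empty.

*Step 3: uniqueness.* Let $G$ and $G'=QG$ be critical points with $S,S'\succeq0$ whose diagonal entries are all positive and locked. The smallest singular value of $G^{\odot3}$ is at least $0.92$, so that of $S$ is at least $0.9\kappa_{min}$. Since $S\succeq0$, this means $S\succeq0.9\kappa_{min}I$. The same holds for $S'$.

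Put $X=Q-I$ and $Y=G'-G=XG$. From $X+X^T=-XX^T$ we obtain

$$\sum_{i,j}\kappa_j\big(G_{ij}^2+G_{ij}G'_{ij}+G_{ij}'^2\big)Y_{ij}^2=\tfrac12\mathrm{Tr}\big((S+S')XX^T\big)\ge0.9\kappa_{min}\|X\|_F^2.$$

For $i\ne j$, the bracket on the left is at most $3\delta$. For $i=j$, it is at most $(G_{jj}+G'_{jj})^2$. The $j$th columns of $G$ and $G'$ have equal norms, so

$$(G_{jj}+G'_{jj})|Y_{jj}|\le2\sqrt\delta\,\|Ye_j\|.$$

The left side is thus at most $7\delta\kappa_{max}\|Y\|_F^2\le0.045\kappa_{min}\|X\|_F^2$, and $X=0$.

All admissible points therefore agree with a global maximum up to signed row permutations. A false local maximum has $\mathcal H\le0$, so it cannot have $S\succeq0$. Inequality (5) with $Q=\mathcal M(S)$ then gives the strict increase. □

### 3.2. False Local Maxima for Equal Kurtoses

In this section we normalize $K=I$. We first show what noise does to the reflection in Example 3 of [2].

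*Example 1:* Let $v=p^{-1/2}(1,\ldots,1)^T$, $\sigma=\sqrt{1-\epsilon}$ and $C=I-(1-\sigma)vv^T$. This describes one Gaussian interferer common to all channels. Take $\Theta=I-2vv^T$, so that

$$G=I-(1+\sigma)vv^T.$$

For $p=7$ and $\epsilon=0$, this is the example of [2] up to signed permutations.

Put $\alpha=(1+\sigma)/p$ and $\lambda=1-3\alpha+3\alpha^2$. Then $G^{\odot3}=\lambda I-p\alpha^3vv^T$. Hence $S$ is symmetric, with eigenvalue $\lambda$ on $v^\perp$ and eigenvalue $-\sigma(\lambda-p\alpha^3)$ on $v$.

Write $A=xv^T-vx^T+B$, where $x\perp v$, $B$ is skew-symmetric and $Bv=0$. We have

- $G_{kl}^2=\alpha^2$ for $k\ne l$, and $G_{kk}^2=\alpha^2+1-2\alpha$;
- $\|AG\|_F^2=\|B\|_F^2+(1+\sigma^2)\|x\|^2$;
- $\sum_k(AG)_{kk}^2=(1+\sigma)\alpha\|x\|^2$.

Substitution in (6) gives

$$\mathcal H(A)=-(1-3\alpha)\|B\|_F^2-\big[1-\sigma-6\alpha+2(3-\sigma)(1+\sigma)\alpha^2\big]\|x\|^2.\tag{11}$$

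Suppose that $24/p\le\epsilon\le1/25$. Then $1-\sigma\ge6\alpha$, so $G$ is a strict local maximum. The eigenvalue of $S$ on $v$ lies in $(-1,0)$. By (7), $G$ attracts gradient ascent for every step size $0<\mu\le1/4$.

The fixed point update, in contrast, has $\mathcal M(S)=I-2vv^T$ and sends $G$ to $C$. The point $C$ is critical, with positive definite multiplier and locked diagonal, so it is the global maximum by Step 3 above. The off-diagonal entries of $G$ and $C$ have the ratio $(1+\sigma)/(1-\sigma)$. For $\epsilon=1/25$ and $p\ge600$, gradient ascent thus stops with about 40 dB more cross-talk than the fixed point algorithm has after one iteration.

The symmetry of this example is not essential.

**Theorem 2.** *Let $K=I$. For each $p$, let $C$ satisfy (2), with $(C^TC)^{1/2}=V\mathrm{diag}(\sigma_1,\ldots,\sigma_p)V^T$, where $V$ is Haar distributed and $\sigma_1\le\cdots\le\sigma_p$ are deterministic. Suppose that for some finite $\Gamma>0$ and every $\tau>0$,*

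$$\limsup_{p\to\infty}\frac1p\sum_k\frac1{\sigma_k-\sigma_1+\tau}\le\Gamma.\tag{12}$$

*Then, with probability tending to one, $\mathcal J$ has a local maximum whose value is more than $7$ below the global maximum.*

*Proof:* Here $o(1)$ denotes a quantity that tends to zero in probability, uniformly in the variables being maximized over. Put $G_0=(C^TC)^{1/2}$ and $N=G_0-\sigma_1I$, so that $0\preceq N\preceq0.021I$. Let $\bar\sigma$ be the mean of the $\sigma_k$, and let $v=Ve_1$.

We apply concentration on the sphere [9], with a union bound, to the vectors $V^Te_i$ and $V^T(e_i\pm e_j)/\sqrt2$. It shows that $\|v\|_\infty=o(1)$. It also shows that $G_0$, and $(N+\tau I)^{-1}$ for fixed $\tau$, each differ entrywise by $o(1)$ from their mean eigenvalue times $I$.

*Step 1: location of the global maximum.* Let $G_*=Q_*G_0$ be the global maximum with positive locked diagonal. Let $D$ be its diagonal part, $S_*$ its multiplier, and $m=\max_{i,j}|(G_*-\bar\sigma I)_{ij}|$. Then

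$$\|D^3-\bar\sigma^3I\|\le3m,\qquad\|G_*^{\odot3}-D^3\|\le\delta m.$$

Consequently

$$S_*Q_*=G_*^{\odot3}G_0=M+E,\qquad M=\bar\sigma D^3+\bar\sigma^3(G_0-\bar\sigma I),$$

where $M\succeq0.88I$ is symmetric and $\|E\|\le0.07m$. Combining this identity with its transpose gives

$$S_*(Q_*-I)+(Q_*-I)M=E-Q_*E^T.$$

Since $S_*\succeq0.9I$, this Sylvester equation yields $\|Q_*-I\|\le2\|E\|/1.78\le0.08m$. Hence $m\le o(1)+0.08m$. It follows that $m$, $\|G_*-G_0\|$ and $\|S_*-\bar\sigma^3G_0\|$ are all $o(1)$.

*Step 2: a barrier.* For orthogonal $Q$, put $X=Q-I$ and $Y=XG_*$. Expanding the fourth powers gives

$$\mathcal J(QG_*)-\mathcal J(G_*)=-2\mathrm{Tr}(S_*XX^T)+R,\qquad0\le R\le\sum_{i,j}\big(8G_{*ij}^2Y_{ij}^2+3Y_{ij}^4\big).\tag{13}$$

Fix $t>0$ with $(144\Gamma+1)t^2\le1$ and $18t^2\le0.7$. Let $\mathcal D$ be the compact set of orthogonal $Q$ with $\det Q=-1$ for which every row norm $t_i$ of $X$ is at most $t$. With probability tending to one, $I-2vv^T$ lies in $\mathcal D$. At that point (13) is at least $-8\bar\sigma^3\sigma_1-o(1)$.

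Every $Q\in\mathcal D$ has a unit eigenvector $x$ with eigenvalue $-1$. Write $X=-2xx^T+Z$. Then $Zx=Z^Tx=0$ and $t_i^2=4x_i^2+\|Z_{i,:}\|^2$. With $e=x^TNx$,

$$-2\mathrm{Tr}(S_*XX^T)\le-8\bar\sigma^3\sigma_1-7e-1.8\|Z\|_F^2+o(1).$$

We next bound $R$. We have $\sum Y_{ij}^4\le\sum t_i^4$. The off-diagonal part of $\sum G_{*ij}^2Y_{ij}^2$ is at most $m^2(4+\|Z\|_F^2)$. With $N_*=G_*-\sigma_1I$, the diagonal entries are

$$Y_{ii}=-\tfrac12\sigma_1t_i^2-2x_i(N_*^Tx)_i+(ZN_*)_{ii}.$$

Here $4x_i^2\le t^2$, $\|N_*\|\le0.021+o(1)$ and $\|N_*^Tx\|^2\le0.021e+o(1)$. Therefore

$$R\le9\sum_it_i^4+t^2e+0.1\|Z\|_F^2+o(1),\qquad\sum_it_i^4\le32\sum_ix_i^4+2t^2\|Z\|_F^2.$$

Fix $k$ and $\tau$. By (12), with probability tending to one, all $k\times k$ principal submatrices of $(N+\tau I)^{-1}$ have norm at most $2\Gamma$. By Cauchy–Schwarz, the $k$ largest entries of $x$ in magnitude then have sum of squares at most $2\Gamma(e+\tau)$. The other entries contribute at most $1/k$ to $\sum x_i^4$. As $k$ and $\tau$ are arbitrary,

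$$\|x\|_\infty^2\le2\Gamma e+o(1),\qquad\sum_ix_i^4\le\tfrac12\Gamma t^2e+o(1).\tag{14}$$

Our choice of $t$ now gives, throughout $\mathcal D$,

$$\mathcal J(QG_*)-\mathcal J(G_*)\le-8\bar\sigma^3\sigma_1-6e-\|Z\|_F^2+o(1).\tag{15}$$

On the boundary of $\mathcal D$, some $t_i$ equals $t$, so (14) gives $t^2\le8\Gamma e+\|Z\|_F^2+o(1)$. Thus $6e+\|Z\|_F^2$ is bounded away from zero there, and the boundary values lie below the value at $I-2vv^T$. The maximum over $\mathcal D$ is therefore interior and is a local maximum of $\mathcal J$. Finally, $8\bar\sigma^3\sigma_1\ge8(0.96)^2>7.3$, so (15) gives the stated gap. □

### 3.3. Global Convergence of the Fixed Point Algorithm

Theorem 1 does not by itself imply convergence. The update is not smooth where the gradient is singular, and it might send a set of positive measure onto a saddle point. We exclude both difficulties for generic mixing.

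**Theorem 3.** *Fix $p$ and positive kurtoses. For Lebesgue almost every value of $C^TC$ satisfying (2), and for Haar almost every initial separator, the fixed point algorithm has a nonsingular gradient at every iteration and converges to a global maximum of $\mathcal J$.*

*Proof:* Write $T(G)=\mathcal M(S)G$.

*Step 1: for almost every $C^TC$, there are finitely many critical points, all with $S$ nonsingular.* At a critical point, $\Lambda=G^{-1}SG^{-T}$ is symmetric and $G^{\odot3}K=G\Lambda$. Each row $x$ of $G$ thus solves

$$\kappa_jx_j^3=(\Lambda x)_j,\qquad j=1,\ldots,p.$$

For any fixed $\Lambda$, this system has finitely many solutions, because it reduces every polynomial to one of degree at most two in each variable.

The semialgebraic set of such pairs $(G,\Lambda)$ therefore has dimension at most $n_0=p(p+1)/2$. Its subset with $\det\Lambda=0$ has smaller dimension. The map $(G,\Lambda)\mapsto G^TG$ takes values in a space of dimension $n_0$. By the dimension formula for semialgebraic maps [10], almost all of its fibers are finite and avoid that subset.

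*Step 2: for almost every $C^TC$, the map $T$ is a local diffeomorphism on an open set of full Haar measure.* The matrix $G^{\odot3}KT(G)^T$ is symmetric. Differentiating shows that if the derivative of $T$ annihilates $AG$, then $\mathcal B_{G,T(G)}(A,\cdot)=0$. It suffices to show that this bilinear form is nondegenerate almost everywhere.

Let $G$ range over all real $p\times p$ matrices. When $S=U\Sigma V^T$ has distinct nonzero singular values, choose a sign for each of them, and call the signed values $\tau_k$. Define

$$Q_\tau=\sum_k\frac1{\tau_k}\prod_{l\ne k}\frac{SS^T-\tau_l^2I}{\tau_k^2-\tau_l^2}\;S.$$

These are the $2^p$ matrices $UJV^T$ with $J$ a diagonal sign matrix, and they include $\mathcal M(S)$.

Multiply the determinants of $\mathcal B_{G,Q_\tau G}$, in a fixed basis, over all sign choices. Multiply the result by a sufficiently high power of

$$\prod_k\tau_k^2\prod_{k<l}(\tau_k^2-\tau_l^2)^2.$$

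We obtain a polynomial in $(G,\tau)$ that is invariant under signed permutations of $\tau$ and vanishes when a singular value is zero or repeated. By the invariance, it is a polynomial in $G$ and the coefficients of the characteristic polynomial of $SS^T$. Hence it is a polynomial $P(G)$.

To see that $P$ is not identically zero, take $G=(I+tN)D$. Here $N$ is skew-symmetric with nonzero off-diagonal entries, and $D$ is positive diagonal with the numbers $k_j=\kappa_jD_{jj}^4$ distinct. Then

$$S=\mathrm{diag}(k_j)e^{-tN}+O(t^2).$$

The singular values are simple for small $t$, so $Q_\tau=Je^{-tN}+O(t^2)$ and $Q_\tau G=JD+O(t^2)$. The diagonal terms in (6) are now $O(t^3)$, and

$$\mathcal B_{G,Q_\tau G}(A,A')=t^2\sum_{i<j}N_{ij}^2(k_iJ_{ii}+k_jJ_{jj})A_{ij}A'_{ij}+O(t^3).$$

This form is nondegenerate for every $J$ and all small $t\ne0$.

By Fubini's theorem, for almost every $C^TC$ we have $P(\Theta C)\ne0$ for almost every $\Theta$. This proves the claim. It follows that preimages of null sets under $T$ are null. In particular, almost every trajectory stays in $\{P\ne0\}$.

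*Step 3: these trajectories converge.* Let $\|S\|_*$ be the sum of the singular values of $S$. By (5),

$$\mathcal J(T(G))-\mathcal J(G)\ge4\big(\|S\|_*-\mathrm{Tr}\,S\big).$$

The right side is continuous and nonnegative, and it vanishes only when $S$ is symmetric and positive semidefinite. Since $\mathcal J$ is bounded, every accumulation point is critical with $S\succeq0$. By Step 1, these points are finite in number and have $S\succ0$. Thus $T$ is continuous at each of them and fixes it. Successive differences of the iterates then tend to zero, and the trajectory converges to one of these points.

*Step 4: the limit is almost surely global.* We use the stable manifold argument of [11], in an elementary form. If the limit is not a global maximum, Theorem 1 shows that $\mathcal H$ takes a positive value there. By (7), we can choose local coordinates $(\xi,\zeta)$ and $\gamma>0$ such that the derivative of $T$ is diagonal, with eigenvalues at least $1+3\gamma$ on $\xi$ and in $[0,1]$ on $\zeta$.

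On a small closed neighborhood, the nonlinear part of $T$ has Lipschitz constant at most $\gamma$ in the norm $\max(\|\xi\|,\|\zeta\|)$. Suppose that two points there have a nonzero difference with $\|\xi\|\ge\|\zeta\|$. Then the difference of their images satisfies

$$\|\xi'\|\ge(1+2\gamma)\|\xi\|,\qquad\|\zeta'\|\le(1+\gamma)\|\xi\|.$$

The hypothesis persists and the difference grows geometrically, so the two trajectories cannot both remain in the neighborhood.

The closed set of points that remain forever therefore meets each slice $\zeta=\text{const}$ at most once, and it is null. By Step 2, all of its iterated preimages are null. There are finitely many possible limits, so the proof is complete. □

*Example 2:* Let the kurtoses be equal. Let $H$ be $q\times p$ with independent $\mathcal N(0,1/q)$ entries, where $p/q\to\gamma\in(0,1)$. Let the sensor noise be white, with fixed variance $0<\nu<(1-\sqrt\gamma)^2/24$. Whitening on the $p$ principal components gives

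$$C^TC=H^TH(H^TH+\nu I)^{-1}.$$

This matrix has a density, and its eigenvector matrix is Haar distributed and independent of its eigenvalues.

Almost surely, the spectrum of $H^TH$ tends to the Marchenko–Pastur law and its smallest eigenvalue tends to the lower edge $(1-\sqrt\gamma)^2$ [12]. Hence (2) holds for large $p$. The limiting density vanishes like a square root at that edge, so (12) holds as well.

Theorems 2 and 3 therefore apply together. With probability tending to one, the kurtosis contrast of this channel has a false local maximum, and yet the randomly initialized fixed point algorithm converges to a global maximum.
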